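# Optimal Candidate Sets for Sensitivity Analysis of Contingency Tables under Arbitrary Bounded Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensitivity analysis for an $I\times J$ contingency table maximizes a p-value over an unmeasured confounder. Chiu and Kang (2025) reduced this problem to at most $N^J$ candidate confounders, where $N$ is the sample size, provided that the confounder acts on the treatment levels in only two ways. They conjectured that more general models face a fundamental limitation. We treat every sensitivity model with bounded odds ratios. If the confounder acts in $L\le I$ ways, then $O(N^{(L-1)(J-1)/2})$ candidates give the worst-case p-value to within any fixed relative error, simultaneously for all count-based tests. The guarantee holds for all margins and for arbitrarily small p-values, and it yields tests that are valid in finite samples. In the original model, the exponent falls from $J$ to $(J-1)/2$. The exponent is optimal for every dose model, and for dose models the candidates can be constructed in polynomial time. Some tolerance is necessary: when $L\ge3$, attaining every worst-case p-value exactly can require exponentially many candidates.

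## 1 Introduction

### 1.1 Motivation: Worst-Case P-Values with More Than Two Levels of Bias

An association in an observational contingency table may be caused by the treatment or by an unmeasured confounder. A sensitivity analysis bounds the influence of the confounder on treatment assignment and reports the largest p-value compatible with that bound. The maximization is non-convex and its dimension grows with the sample size. The usual remedy is a *candidate set*: a short list of confounders that is known to contain a maximizer.

For a binary treatment, Rosenbaum and Krieger (1990) showed that binary confounders suffice. Chiu and Kang (2025, Theorem 1) extended this to $I\times J$ tables under a version of the generic bias model of Rosenbaum (2006). Their candidate set has at most $N^J$ elements and serves every test based on the cell counts. Two difficulties remain. First, the model requires the treatment levels to fall into two groups, with no bias within a group. This excludes, for instance, a confounder that favors a high dose over a low dose and a low dose over none. Second, $N^J$ is large. For a $3\times4$ table with $N=200$, they report more than six million candidates and leave the worst-case chi-squared p-value uncomputed.

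Less is known under the dose model of Rosenbaum (1989). Zhang, Small and Heng (2024) found the worst case for monotone tests with a binary outcome. For continuous outcomes, they gave a non-binary maximizer and hardness results. Zhang and Heng (2024) bound the worst-case p-value for general outcomes, but their bound concerns sum statistics, is asymptotic in the number of strata, and need not be sharp. Chiu and Kang also give a non-binary maximizer, and they conjecture that the obstacle is inherent to non-binary treatments. We know of no earlier polynomial-size candidate set, exact or approximate, for general count-based tests under a dose model with three or more doses.

### 1.2 Our Contributions: Candidate Sets of Optimal Size for Any Bounded Sensitivity Model

Our main result, Theorem 1, removes the restriction to two groups and lowers the exponent. It applies to every model in which the odds ratios of treatment are bounded. The price is a relative error $\varepsilon$ chosen by the investigator. Dividing by $1-\varepsilon$ restores a finite-sample valid p-value. Table 1 summarizes the results.

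| Sensitivity model | Chiu and Kang (2025), exact | This paper, relative error $\varepsilon$ |
|---|---|---|
| Generic bias ($L=2$) | $N^J$ | $\Theta(N^{(J-1)/2})$ |
| Dose model with $L\ge3$ distinct doses | not covered | $\Theta(N^{(L-1)(J-1)/2})$ |
| Any model with odds ratios at most $\Gamma$ | not covered | $O(N^{(I-1)(J-1)/2})$ |

*Table 1: Number of candidates that serve all count-based tests, for fixed $I,J,\Gamma,\varepsilon$. Upper bounds hold for all margins. Lower bounds hold when the margins are proportional to $N$.*

We also make the conjecture of Chiu and Kang precise and prove it: with three or more distinct doses, an exact candidate set may need $2^{cN}$ elements (Theorem 3). Theorem 1 shows that this obstacle disappears under any fixed positive tolerance.

Our secondary results are as follows. In dose models, a nearly worst-case confounder needs only boundedly many distinct values (Theorem 2), and a candidate set of optimal order can be built in polynomial time (Theorem 4). In the generic bias model, an explicit grid reduces the number of candidates in the example above by a factor of 64, with a p-value that is conservative by less than 4.5% (Theorem 5).

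The proofs use several known ideas. Expanding a sum of independent categorical variables around a multinomial distribution goes back to Roos (2002). Related likelihood ratio bounds appear in Tang and Polyanskiy (2023) and Han and Niles-Weed (2024), and truncating a Taylor series of a permanent is a theme of Barvinok (2016). Moment matching gives total variation covers of such sums (Daskalakis, Kamath and Tzamos, 2015; Diakonikolas, Kane and Stewart, 2016b). Those covers do not suffice here, because we need relative error for conditional probabilities that may be exponentially small. Our count of candidates adapts the polytope approximation of Dudley (1974) and Bronshtein and Ivanov (1975), in the coordinates of Minty (1962). The reduction to few distinct values follows Hoeffding (1956), Riener (2012), and Diakonikolas, Kane and Stewart (2016a).

## 2 Setup

### 2.1 Notation

Subject $s\in\{1,\dots,N\}$ has treatment $Z_s\in\{1,\dots,I\}$ and outcome $r_s\in\{1,\dots,J\}$, where $I,J\ge2$. The table $\mathbf N$ has entries $N_{ij}=\sum_s\mathbf 1\{Z_s=i,\ r_s=j\}$ and positive margins $N_{i\cdot}$ and $N_{\cdot j}$. We call $S_j=\{s:r_s=j\}$ the $j$th *outcome class*. A test statistic is *count-based* if it is a function of $\mathbf N$.

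### 2.2 Review: Testing the Sharp Null under Biased Assignment

We test Fisher's sharp null of no effect, under which the outcomes are fixed. Until Section 4.2, all subjects have the same observed covariates. Subjects are assigned independently, with
$$\mathbb P(Z_s=i)\propto\exp(\xi_i+b_{si}).$$
Here $\xi$ is unknown, and the *bias array* $b\in\mathbb R^{N\times I}$ records the effect of the unmeasured confounder. Conditioning on the treatment margins removes $\xi$ and gives
$$\mathbb P_b(\mathbf Z=\mathbf z)\propto\exp\Big(\sum_s b_{s z_s}\Big) \tag{1}$$
for assignments $\mathbf z$ with those margins. Let $P_b(t)$ be the resulting probability that $\mathbf N=t$.

### 2.3 Model for Sensitivity Analysis

**Definition 1 (Bounded Sensitivity Model).** A nonempty set $\mathcal M$ of bias arrays is a *$\Gamma$-bounded model* if the following hold for every $b\in\mathcal M$.

- (a) $b_{si}-b_{si'}-b_{s'i}+b_{s'i'}\le\log\Gamma$ for all $s,s',i,i'$.
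- (b) For every map $f:\{1,\dots,N\}\to\{1,\dots,N\}$, the array $b\circ f=(b_{f(s),i})$ belongs to $\mathcal M$.

The model has *$L$ bias levels*, $2\le L\le I$, if the treatment levels can be split into $L$ groups such that, in every $b\in\mathcal M$, columns in the same group are equal.

Condition (a) bounds each odds ratio of treatment between two subjects by $\Gamma$. Condition (b) says that one subject's confounder is also possible for any other subject. One can always take $L=I$.

The main example is the *dose model*
$$b_{si}=\gamma\delta_iu_s,\qquad \mathbf u\in[0,1]^N, \tag{2}$$
where $\gamma>0$ and $\boldsymbol\delta\in\mathbb R^I$ is not constant. Here $\Gamma=\exp\{\gamma(\max_i\delta_i-\min_i\delta_i)\}$, and $L$ is the number of distinct $\delta_i$. We identify $\mathbf u$ with its array. The *generic bias model* is the case $\boldsymbol\delta\in\{0,1\}^I$. Definition 1 also covers vector-valued confounders, nonlinear effects of the confounder, and the model consisting of all arrays that satisfy (a).

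## 3 Sensitivity Analysis for an $I$ by $J$ Table

### 3.1 Worst-Case P-Values and Candidate Sets

For a function $\psi\ge0$ on the tables with the observed margins, let
$$\alpha(\psi,b)=\sum_t\psi(t)P_b(t),\qquad \overline\alpha(\psi)=\sup_{b\in\mathcal M}\alpha(\psi,b).$$
If $T$ is count-based and $\psi=\mathbf 1\{T\ge T_{\rm obs}\}$, then $\overline\alpha(\psi)$ is the worst-case p-value $\overline p$.

**Definition 2 (Candidate Set).** A finite set $\mathcal U\subseteq\mathcal M$ is an *$\varepsilon$-candidate set* if
$$\max_{b\in\mathcal U}\alpha(\psi,b)\ge(1-\varepsilon)\,\overline\alpha(\psi)\quad\text{for every }\psi\ge0 .$$

Given such a set, the investigator reports $\widehat p=\min\{1,\ (1-\varepsilon)^{-1}\max_{b\in\mathcal U}\alpha(\psi,b)\}$. Then
$$\overline p\le\widehat p\le\overline p/(1-\varepsilon).$$
In particular, $\widehat p$ controls the Type I error rate at every sample size. The set $\mathcal U$ depends on neither the test nor its observed value.

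For the generic bias model, the candidate set of Chiu and Kang contains one binary $\mathbf u$ for each value of $\overline{\mathbf u}=(\overline u_1,\dots,\overline u_J)$, where $\overline u_j=\sum_{s\in S_j}u_s$. It has $\varepsilon=0$ and size $\prod_j(N_{\cdot j}+1)\le N^J$.

### 3.2 Finding the Worst-Case Null Distribution

Throughout, let $d=(L-1)(J-1)$. This is the number of degrees of freedom of the table once treatments with the same bias level are merged.

**Theorem 1 (Candidate Sets for Any Bounded Sensitivity Model).** *Let $\mathcal M$ be a $\Gamma$-bounded model with $L$ bias levels. For all margins and every $\varepsilon\in(0,1/2]$, there is an $\varepsilon$-candidate set $\mathcal U$ with*
$$|\mathcal U|\le\exp\{C\log^L(1/\varepsilon)\}\;N^{d/2},$$
*where $C$ depends only on $L$, $J$ and $\Gamma$.*

The proof is in Appendix B. No cell or margin is assumed to be large. For generic bias, we may apply the theorem to the submodel with binary $\mathbf u$, so $\mathcal U$ can be taken to be a subset of the Chiu–Kang set of size $O(N^{(J-1)/2})$. For a $3\times3$ table with three distinct doses, $O(N^2)$ candidates suffice. This is of smaller order than the $N^3$ previously used for two bias levels.

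The proof does not approximate every distribution in the model. It uses the fact that a worst-case confounder cannot be improved. This forces its likelihood, on the tables that contribute to the p-value, to be close to a log-linear likelihood times a polynomial of low degree. The log-linear factor accounts for $N^{d/2}$, and the polynomial accounts for the constant.

The next result replaces the reduction to binary confounders.

**Theorem 2 (Few Distinct Values Suffice).** *In the dose model (2), for every $\psi\ge0$ and $\varepsilon\in(0,1/2]$, there is a $\mathbf u$ with $\alpha(\psi,\mathbf u)\ge(1-\varepsilon)\overline\alpha(\psi)$ that takes at most $C\log^{L-1}(1/\varepsilon)$ distinct values in each outcome class. If the distinct doses are equally spaced, $C\log(1/\varepsilon)$ values suffice. The constant $C$ depends only on $L$, $J$ and $\Gamma$.*

Finally, we show that the exponent in Theorem 1 cannot be lowered and that its tolerance cannot be removed.

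**Theorem 3 (Lower Bounds).** *Fix a dose model, $J\ge2$, $\tau>0$ and $\eta\in(0,1/2)$. There are $c>0$ and $N_0$ such that the following hold whenever $N\ge N_0$ and all margins are at least $\tau N$.*

- *(i) For every set $\mathcal U$ of fewer than $cN^{d/2}$ confounders, some count-based tail probability has worst-case value at least $1-\eta$ but is at most $\eta$ at every $\mathbf u\in\mathcal U$.*
- *(ii) If $L\ge3$, the same conclusion holds for $\mathcal U=\{0,1\}^N$.*
- *(iii) Suppose that $L\ge3$ and that at least $\max_jN_{\cdot j}$ subjects receive a treatment with the smallest $\delta_i$. Then any set that contains an exact maximizer of every count-based tail probability has at least $2^{cN}$ elements.*

Part (i) shows that $N^{d/2}$ candidates are needed even for a crude additive approximation. Part (ii) shows that searching only binary confounders can turn a worst-case p-value near one into a value near zero. Together with the theorem of Chiu and Kang, part (iii) gives a dichotomy: a dose model has exact candidate sets of polynomial size for all margins if and only if $L=2$.

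### 3.3 Efficient Computation of the Worst-Case P-Value

For fixed $I$ and $J$, the probabilities $P_b(t)$ at one candidate are found in polynomial time by expanding $\prod_{s\in S_j}\sum_ie^{b_{si}}y_i$ for each $j$. It remains to construct the candidates.

**Theorem 4 (Construction of the Candidate Set).** *Fix a dose model, $J$, and $\varepsilon\in(0,1/2]$. An $\varepsilon$-candidate set that satisfies the bound of Theorem 1, with a possibly larger $C$, can be constructed from the margins in time polynomial in $N$.*

The degree of this polynomial may grow with $1/\varepsilon$, and we do not claim that the construction is practical. For generic bias, the following set has a slightly larger exponent but is completely explicit.

**Theorem 5 (An Explicit Grid for Generic Bias).** *Let $\boldsymbol\delta\in\{0,1\}^I$. Choose integers $g_j\ge1$, with $g_j=1$ whenever $N_{\cdot j}\le\cosh\gamma-1$. Let $\mathcal U$ contain one binary $\mathbf u$ for each $\overline{\mathbf u}$ in which every $\overline u_j$ is either a multiple of $g_j$ or equal to $N_{\cdot j}$. Then, for every $\psi\ge0$,*
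$$\overline\alpha(\psi)\le\max_{\mathbf u\in\mathcal U}\alpha(\psi,\mathbf u)\prod_{j:\,g_j\ge2}\Big(1-\frac{\cosh\gamma-1}{N_{\cdot j}}\Big)^{-\lfloor g_j^2/4\rfloor/2}.$$

Taking every $g_j=1$ recovers the theorem of Chiu and Kang. Taking $g_j$ of order $\max\{1,\sqrt{\varepsilon N_{\cdot j}}\}$ gives $O((N/\varepsilon)^{J/2})$ candidates. The example in Section 1.1 has $\gamma=1$ and outcome margins $(52,48,48,52)$, so the original set has $6{,}744{,}409$ elements. With every $g_j=3$, the grid has $19^2\cdot17^2=104{,}329$ elements, and the product in Theorem 5 is less than $1.045$.

## 4 Extensions

### 4.1 Integrating Infinitely Many $\boldsymbol\delta$ Vectors

Chiu and Kang handle finitely many plausible vectors $\boldsymbol\delta$ by repeating the analysis for each one. A union of $\Gamma$-bounded models is itself $\Gamma$-bounded, so Theorem 1 with $L=I$ gives the following.

**Corollary 1 (Worst Case Across a Family of Doses).** *For any family of pairs $(\gamma,\boldsymbol\delta)$ with $\gamma(\max_i\delta_i-\min_i\delta_i)\le\log\Gamma$, the union of the dose models has an $\varepsilon$-candidate set of size at most $\exp\{C\log^I(1/\varepsilon)\}N^{(I-1)(J-1)/2}$. The constant $C$ does not depend on the family.*

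### 4.2 $I\times J\times K$ Contingency Tables

Suppose that there are $K$ independent strata, each with its own $\Gamma$-bounded model, and that the confounders vary freely across strata.

**Corollary 2 (Tests of the Joint Null).** *The Cartesian product of $(\varepsilon/K)$-candidate sets for the strata is an $\varepsilon$-candidate set for all nonnegative functions of the $I\times J\times K$ table.*

To see this, fix the confounders in all strata but one. Averaging $\psi$ over the other strata gives a nonnegative function of the remaining table. Its confounder can therefore be replaced by a candidate at the cost of a factor $1-\varepsilon/K$. Repeating this for each stratum costs $(1-\varepsilon/K)^K\ge1-\varepsilon$ in total. The outcome need not be binary, and the statistic need not be monotone.

## 5 Discussion and Summary

Up to a fixed relative error, the number of confounders needed for a sensitivity analysis of a contingency table grows like $N$ raised to half the degrees of freedom. This holds for all dose models, and the upper bound holds for all bounded models. Binary bias is special only when zero error is required.

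Three limitations remain. Unlike the set of Chiu and Kang, the sets of Theorem 1 depend on the sensitivity parameters, and the constant grows with $\Gamma$. We have not determined the optimal dependence on $\varepsilon$. Finally, Theorem 3 concerns sets that serve all tests at once, so a particular test may need far fewer candidates.

---

# Supplementary Material

In Appendices A–C, $C$ and $c$ denote positive constants that depend only on $L$, $J$ and $\Gamma$. Their values may change from line to line. We write $\operatorname{Mult}(t;q)$ for the multinomial probability of the count vector $t$ under cell probabilities $q$.

## Appendix A. Preliminaries on Biased Tables

### A.1 Merging and Balancing

Merge the treatments that have the same bias level. By (1), given the merged assignment, the original assignment is uniform over those compatible with it. Hence the conditional expectation of $\psi$ is a nonnegative function of the merged table and does not involve $b$. We may therefore assume $I=L$. Write $\nu=(N_{1\cdot},\dots,N_{L\cdot})$, $\pi=\nu/N$ and $n_j=N_{\cdot j}$.

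For $b\in\mathcal M$, consider the convex function
$$\xi\mapsto\sum_s\log\sum_ie^{b_{si}+\xi_i}-\langle\xi,\nu\rangle .$$
It is unchanged by adding a constant to $\xi$. Since every $\nu_i>0$, it tends to infinity with $\max_i\xi_i-\min_i\xi_i$, so it has a minimizer. At the minimizer, the probability vectors $p_{si}\propto e^{b_{si}+\xi_i}$ satisfy $\sum_sp_s=\nu$. We call $p=(p_1,\dots,p_N)$ the *balanced propensities* of $b$. Definition 1(a) gives $p_{si}p_{s'i'}\le\Gamma p_{s'i}p_{si'}$, and summing over $i'$ gives
$$p_{si}\le\Gamma p_{s'i}\quad\text{for all }s,s',i. \tag{S1}$$

For any list $q$ of $N$ positive probability vectors, let $W_q(t)$ be the probability that independent draws $Z_s\sim q_s$ produce the table $t$. Let $D_q$ be the probability that they produce the treatment margins $\nu$. Put $P_q=W_q/D_q$ and $\alpha(\psi,q)=\sum_t\psi(t)P_q(t)$. If $p$ is the balanced list of $b$, then $P_p=P_b$.

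### A.2 Comparison with the Multinomial Distribution

Let $q_1,\dots,q_n$ be positive probability vectors in $\mathbb R^L$ that satisfy (S1), and let $\bar q$ be their average. For a count vector $t$ with total $n$, define
$$B_{si}=\frac{q_{si}}{\bar q_i}-1,\qquad x_s(t)=\frac1n\sum_it_iB_{si},\qquad Q(t)=\sum_sx_s(t)^2 .$$
Then $\sum_sB_{si}=0$ and $1/\Gamma\le1+B_{si}\le\Gamma$. Let $R(t)$ be the probability that independent draws from $q_1,\dots,q_n$ have counts $t$, divided by $\operatorname{Mult}(t;\bar q)$.

**Lemma 1.** *There is $\rho>1$, depending only on $\Gamma$, such that the following hold.*

- *(i) $R(t)\le C$ for all $t$.*
- *(ii) For every $k\ge1$, there is a polynomial $R^{[k]}(t)$ of degree at most $k$ with $|R(t)-R^{[k]}(t)|\le C\rho^{-k}e^{CQ(t)}$. It depends on the list only through the moments $\sum_s\prod_iq_{si}^{a_i}$ of order $\sum_ia_i\le k$.*
- *(iii) If $\sum_sq_s=t$, then $Q(t)=0$ and $R(t)\ge1$.*

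**Proof.** Let $\mathbf Z$ be uniform on the assignments with counts $t$. For complex $z$, put $R(t;z)=\mathbb E\prod_s(1+zB_{sZ_s})$, so that $R(t)=R(t;1)$. Put $\theta=t/n$. For $\omega\in[-\pi,\pi]^L$, define
$$\varphi=\sum_i\theta_ie^{\mathrm i\omega_i},\qquad\chi_s=\sum_i\theta_iB_{si}e^{\mathrm i\omega_i},\qquad v=1-|\varphi|^2 .$$
Fourier inversion, with $d\omega$ the uniform probability measure, gives
$$\operatorname{Mult}(t;\theta)\,|R(t;z)|\le\int\prod_s|\varphi+z\chi_s|\,d\omega. \tag{S2}$$

*Step 1. An integral bound.* Relabel so that $t_L$ is the largest count. Since $v=\sum_{i,i'}\theta_i\theta_{i'}\{1-\cos(\omega_i-\omega_{i'})\}$, we have
$$nv\ge\frac2L\sum_{i<L}t_i\{1-\cos(\omega_i-\omega_L)\}.$$
Also $m!\,e^m/m^m$ lies between $\sqrt{1+m}$ and $e\sqrt{1+m}$ for all $m\ge0$. Hence, for each fixed $c>0$,
$$\int e^{-cnv}\,d\omega\le C\prod_{i<L}(1+t_i)^{-1/2}\le C\operatorname{Mult}(t;\theta). \tag{S3}$$

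*Step 2. Proof of (i).* We have $\varphi+\chi_s=(1+x_s)\varphi_s$, where $\varphi_s$ is the characteristic function of the probability vector with entries $\theta_i(1+B_{si})/(1+x_s)\ge\theta_i/\Gamma^2$. The formula for $v$ in Step 1 shows that $|\varphi_s|^2\le1-v/\Gamma^4$. Moreover $\prod_s(1+x_s)\le1$, because $\sum_sx_s=0$. Now (S2) and (S3) give (i).

*Step 3. A bound on a larger disk.* Put $\lambda=1-1/\Gamma$ and $y_i=e^{\mathrm i\omega_i}-\varphi$. Then $\sum_i\theta_iy_i=0$ and $\sum_i\theta_i|y_i|^2=v$. Thus $\chi_s=x_s\varphi+g_s$, where
$$g_s=\sum_i\theta_i(B_{si}+\lambda)y_i .$$
Since $B_{si}+\lambda\ge0$, the Cauchy–Schwarz inequality gives
$$|g_s|^2\le(\lambda+x_s)h_s,\qquad h_s=\sum_i\theta_i(B_{si}+\lambda)|y_i|^2 .$$
Each $h_s$ is at most $\Gamma v$, and their average is $\lambda v$. Therefore, for any $\kappa>0$,
$$\frac1n\sum_s|g_s|^2\le\lambda^2v+\Gamma v\sqrt{Q/n}\le(\lambda^2+\kappa)v+\frac{\Gamma^2Q}{4\kappa n}.$$
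As $\lambda<1$, we can choose $\kappa>0$ and $\rho>1$ with $\rho^2(1+\kappa)(\lambda^2+\kappa)<1$. We have $\sum_s\chi_s=0$ and $|\chi_s|^2\le(1+\kappa)|g_s|^2+(1+1/\kappa)x_s^2$. So, for $|z|\le\rho$,
$$\frac1n\sum_s|\varphi+z\chi_s|^2=1-v+\frac{|z|^2}n\sum_s|\chi_s|^2\le1-cv+\frac{CQ}n .$$
By the AM–GM inequality, the integrand in (S2) is at most $e^{-cnv+CQ}$. Hence (S3) gives $|R(t;z)|\le Ce^{CQ}$ for $|z|\le\rho$.

*Step 4. Proof of (ii).* By Cauchy's estimate, the coefficient of $z^l$ in $R(t;z)$ is at most $C\rho^{-l}e^{CQ}$ in absolute value. Let $R^{[k]}$ be the sum of the coefficients with $l\le k$. The error bound follows.

Any $l\le n$ given subjects receive a given pattern of treatments with counts $a$ with probability $\prod_i(t_i)_{a_i}/(n)_l$, in falling factorial notation. The coefficient of $z^l$ is therefore
$$\sum_{a_1+\dots+a_L=l}E_a\,\frac{\prod_i(t_i)_{a_i}}{(n)_l},$$
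where $E_a$ is the coefficient of $\prod_iY_i^{a_i}$ in the $l$th elementary symmetric function of the linear forms $\sum_iB_{si}Y_i$. This is a polynomial in $t$ of degree at most $l$. By Newton's identities, $E_a$ is determined by the moments of order at most $l$.

*Step 5. Proof of (iii).* Here $\bar q=\theta$, so every $x_s=0$. Form the $n\times n$ matrix in which the column $(q_{si}/t_i)_s$ is repeated $t_i$ times, for each $i$. It is doubly stochastic, and its permanent equals $R(t)\,n!/n^n$. The theorem of Egorychev (1981) and Falikman (1981) states that every $n\times n$ doubly stochastic matrix has permanent at least $n!/n^n$. ∎

### A.3 Mixing Propensities

**Lemma 2.** *Let $p$ be the balanced list of some $b\in\mathcal M$, and let each $q_s$ be a convex combination of $p_1,\dots,p_N$. Put $D_*=\operatorname{Mult}(\nu;\pi)$. Then*
$$D_p\ge D_*,\qquad D_q\le CD_*,\qquad\alpha(\psi,q)\le\overline\alpha(\psi).$$

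**Proof.** The first inequality is Lemma 1(iii) for the whole sample. The list $q$ satisfies (S1), so Lemma 1(i) gives $D_q\le C\operatorname{Mult}(\nu;\bar q)\le CD_*$. For the last inequality, choose $f(1),\dots,f(N)$ independently according to the convex weights. Then $W_q=\mathbb E\,W_{p\circ f}$, so $P_q$ is a mixture of the distributions $P_{b\circ f}$. These belong to the model by Definition 1(b). ∎

## Appendix B. Proof of Theorem 1

For a balanced list $p$, apply Section A.2 to each outcome class $S_j$ and the corresponding column of $t$. Denote the resulting quantities by $\bar p_j$, $Q_{p,j}$, $R_{p,j}$ and $R^{[k]}_{p,j}$. Put
$$\ell_p(t)=\sum_{i,j}t_{ij}\log\bar p_{ji},\qquad Q_p=\sum_jQ_{p,j},\qquad R_p=\prod_jR_{p,j}.$$
If $M(t)$ is the product of the multinomial coefficients of the columns of $t$, then
$$W_p(t)=M(t)\,e^{\ell_p(t)}R_p(t). \tag{S4}$$

Fix $\varepsilon\in(0,1/2]$. Call $(\psi,b)$ an *$\varepsilon$-optimal pair* if $\psi\not\equiv0$ and $\alpha(\psi,b)\ge(1-\varepsilon)\overline\alpha(\psi)$. To such a pair we attach the balanced list $p$ of $b$ and the probability distribution
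$$\mu(t)=\psi(t)P_b(t)/\alpha(\psi,b).$$
For every list $q$,
$$\mathbb E_\mu\frac{W_q}{W_p}=\frac{D_q}{D_p}\cdot\frac{\alpha(\psi,q)}{\alpha(\psi,b)}. \tag{S5}$$

### B.1 An Inequality for Nearly Worst-Case Confounders

**Lemma 3.** *Let $(\psi,b)$ be $\varepsilon$-optimal, and let $p'$ be the balanced list of any $b'\in\mathcal M$. Then*
$$\mathbb E_\mu\big[\exp(\ell_{p'}-\ell_p+cQ_{p'})\big/R_p\big]\le C .$$

**Proof.** Let $B_{si}$ and $x_s$ refer to $p'$, within the class of subject $s$. For $w\in\{-\frac12,\frac12\}^N$, let $q(w)$ give every subject in $S_j$ the vector
$$\bar p'_j+\frac1{n_j}\sum_{s\in S_j}w_s(p'_s-\bar p'_j).$$
The coefficient of $p'_s$ in this vector is $(1+w_s-\bar w_j)/n_j\ge0$, where $\bar w_j$ is the class average of $w$. So the vector is a convex combination of the $p'_s$. Lemma 2 and (S5) give
$$\mathbb E_\mu[W_{q(w)}/W_p]\le C\quad\text{for every }w. \tag{S6}$$

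Fix $t$ and put $\beta_{ij}=n_j^{-1}\sum_{s\in S_j}w_sB_{si}$. Then $W_{q(w)}(t)=M(t)e^{\ell_{p'}(t)+F(w)}$, where
$$F(w)=\sum_{i,j}t_{ij}\log(1+\beta_{ij})\ge\sum_sw_sx_s-\Gamma\sum_{i,j}t_{ij}\beta_{ij}^2 .$$
The inequality uses $\log(1+\beta)\ge\beta-\beta^2/(1+\beta)$ and $1+\beta_{ij}\ge1/\Gamma$.

Let $\kappa=1/(2\Gamma^3+8)$. Let $\mathbb E'$ refer to independent $w_s$ with means $\kappa x_s$, which is possible because $|x_s|\le\Gamma$. The Kullback–Leibler divergence of this law from the uniform law is at most $4\kappa^2Q_{p'}$. Adding the variance and the squared mean gives
$$\mathbb E'\beta_{ij}^2\le\Gamma^2\big(\tfrac14+\kappa^2Q_{p',j}\big)/n_j .$$
For uniform $w$, Jensen's inequality gives $\log\mathbb E\,e^F\ge\mathbb E'F-4\kappa^2Q_{p'}$. Therefore
$$\log\mathbb E\,e^{F}\ge\{\kappa-(\Gamma^3+4)\kappa^2\}Q_{p'}-J\Gamma^3/4=\kappa Q_{p'}/2-J\Gamma^3/4 .$$
Average (S6) over uniform $w$ and use (S4). ∎

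Since every $R_{p,j}\le C$, Lemma 3 implies
$$\mathbb E_\mu\exp(\ell_{p'}-\ell_p+cQ_{p'})\le C. \tag{S7}$$
With $p'=p$, it also gives $\mathbb E_\mu e^{cQ_p}\le C$ and $\mathbb E_\mu[1/R_{p,j}]\le C$. By Markov's inequality, there is a constant $C_1$ such that
$$\mu\{Q_p>C_1\log(1/\varepsilon)\}\le C\varepsilon,\qquad\mu\{\min_jR_{p,j}<\varepsilon\}\le C\varepsilon. \tag{S8}$$

### B.2 Grouping the Nearly Worst-Case Confounders

**Proposition 1.** *The $\varepsilon$-optimal pairs can be partitioned into at most $\exp\{C\log^L(1/\varepsilon)\}N^{d/2}$ groups such that any two pairs $(\psi,b)$ and $(\psi',b')$ in the same group satisfy*
$$\alpha(\psi,b')\ge(1-C_0\varepsilon)\,\overline\alpha(\psi).$$
*Here $C_0\ge1$ depends only on $L$, $J$ and $\Gamma$.*

Every $\psi\not\equiv0$ belongs to an $\varepsilon$-optimal pair. So Theorem 1 follows by applying the proposition with $\varepsilon/C_0$ and selecting one array from each group.

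**Proof.** We use two standard facts about a normed space of dimension $D$. First, a set of diameter at most $A$ can be split into at most $(1+4A/a)^D$ parts of diameter at most $a$. Second, by Auerbach's lemma, there is a basis of unit vectors in which every coordinate of any $f$ has absolute value at most $\|f\|$.

*Step 1. A partition into $O(N^{d/2})$ cells.* For a pair, let $m=\mathbb E_\mu t$. For $i<L$ and $j<J$, put
$$o_{ij}=\log\frac{\bar p_{ji}\,\bar p_{JL}}{\bar p_{jL}\,\bar p_{Ji}},\qquad y_{ij}=\frac{m_{ij}}{\sqrt N}+\sqrt N\,o_{ij}.$$
We have $0\le m_{ij}\le N$, and (S1) gives $|o_{ij}|\le2\log\Gamma$. Hence the points $y\in\mathbb R^d$ lie in at most $CN^{d/2}$ unit cubes. A *cell* consists of all pairs assigned to one cube.

Take two pairs in a cell, mark the second with primes, and put $\Lambda=\ell_{p'}-\ell_p$. The matrix $m'-m$ has zero row and column sums. Using $ab\le(a+b)^2/4$, we obtain
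$$\mathbb E_{\mu'}\Lambda-\mathbb E_\mu\Lambda=\sum_{i<L,\,j<J}(m'_{ij}-m_{ij})(o'_{ij}-o_{ij})\le\frac14\sum_{i<L,\,j<J}(y'_{ij}-y_{ij})^2\le\frac d4 .$$
Inequality (S7), with the roles of the pairs exchanged, gives $\mathbb E_{\mu'}e^{-\Lambda}\le C$. By Jensen's inequality $\mathbb E_{\mu'}\Lambda\ge-C$, and therefore $\mathbb E_\mu\Lambda\ge-C$. On the other hand, (S7) bounds both $\mathbb E_\mu\max(\Lambda,0)$ and $\mathbb E_\mu(\Lambda+cQ_{p'})$ from above. Consequently,
$$\mathbb E_\mu|\ell_{p'}-\ell_p|\le C,\qquad\mathbb E_\mu Q_{p'}\le C \tag{S9}$$
for any two pairs in the same cell.

*Step 2. Matching the linear and quadratic terms.* Fix a cell, and let $\mathcal S$ be the union of the supports of its distributions $\mu$. Consider the polynomials in $t$ of degree at most two, as functions on $\mathcal S$, with the norm
$$\|f\|=\sup_{\mu\text{ in the cell}}\mathbb E_\mu|f| .$$
This space has dimension $D\le C$. By (S9) and the triangle inequality, the families $\{\ell_p\}$ and $\{Q_p\}$ of the cell have diameter at most $C$. Split the cell into at most $(C/\varepsilon)^C$ *subcells*, in each of which both families have diameter at most $\varepsilon^2$.

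Let $f_1,\dots,f_D$ be an Auerbach basis and put $H=\sum_l|f_l|$. Then $|f(t)|\le\|f\|H(t)$ on $\mathcal S$, and $\mathbb E_\mu H\le D$ for every $\mu$ in the cell. Fix a subcell and one list $p^0$ in it. Define
$$G=\{t\in\mathcal S:\ H(t)\le1/\varepsilon,\ \ Q_{p^0}(t)\le C_1\log(1/\varepsilon)+1\}.$$
Where $H\le1/\varepsilon$, any two lists in the subcell satisfy $|\ell_p-\ell_{p'}|\le\varepsilon$ and $|Q_p-Q_{p'}|\le\varepsilon$. Markov's inequality and (S8) now show that every pair in the subcell satisfies
$$\mu(G)\ge1-C\varepsilon,\qquad Q_p\le C_1\log(1/\varepsilon)+2\ \text{ on }G .$$

*Step 3. Matching the remaining factors.* By Lemma 1(ii), there is $k\le C\log(1/\varepsilon)$ such that $|R_{p,j}-R^{[k]}_{p,j}|\le\varepsilon^2$ on $G$, for every $p$ in the subcell and every $j$. By Lemma 1(i), these polynomials are bounded by $C$ on $G$. The entries of column $j$ have a fixed sum, so the $R^{[k]}_{p,j}$ lie in a space of dimension at most
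$$\binom{k+L-1}{L-1}\le C\log^{L-1}(1/\varepsilon).$$
Using the supremum norm on $G$, split the subcell into at most $\exp\{C\log^L(1/\varepsilon)\}$ groups in which $|R^{[k]}_{p,j}-R^{[k]}_{p',j}|\le\varepsilon^2$ on $G$ for all $j$. The total number of groups is as claimed.

*Step 4. Comparing two pairs in a group.* By (S8), the set $G\cap\{\min_jR_{p,j}\ge\varepsilon\}$ has $\mu$-probability at least $1-C\varepsilon$. On this set, $\ell_{p'}\ge\ell_p-\varepsilon$ and
$$R_{p',j}\ge R_{p,j}-3\varepsilon^2\ge(1-3\varepsilon)R_{p,j}.$$
By (S4), $\mathbb E_\mu[W_{p'}/W_p]\ge1-C\varepsilon$. By symmetry, $\mathbb E_{\mu'}[W_p/W_{p'}]\ge1-C\varepsilon$. When we multiply these inequalities, the normalizing constants in (S5) cancel:
$$\frac{\alpha(\psi,b')}{\alpha(\psi,b)}\cdot\frac{\alpha(\psi',b)}{\alpha(\psi',b')}\ge1-C\varepsilon .$$
The second ratio is at most $1/(1-\varepsilon)$, because $(\psi',b')$ is $\varepsilon$-optimal. Since $\alpha(\psi,b)\ge(1-\varepsilon)\overline\alpha(\psi)$, the proposition follows. ∎

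## Appendix C. Proof of Theorem 2

We use the following consequence of Rolle's theorem: a nonzero linear combination of $m$ distinct functions $e^{au}$ has at most $m-1$ real zeros.

Assume $\psi\not\equiv0$. Let $\mathbf u$ maximize $\alpha(\psi,\cdot)$ on $[0,1]^N$, and let $\xi$ be its balancing vector. Write
$$p_i(u)=e^{\xi_i+\gamma\delta_iu}/h(u),\qquad h(u)=\sum_ie^{\xi_i+\gamma\delta_iu}.$$
Let $\Delta_k$ be the set of sums of $k$ doses, with repetition allowed. Then $|\Delta_k|\le\binom{k+L-1}{L-1}$, and $|\Delta_k|=k(L-1)+1$ for equally spaced doses.

### C.1 Matching Moments with Few Values

Let $\mathcal V_k$ be the span of the monomials of degree $k$ in $p(u)$. It has the basis $e^{\gamma\sigma u}/h(u)^k$, $\sigma\in\Delta_k$. Since $\sum_ip_i=1$, it contains all monomials of lower degree. Since $|\Delta_{k+1}|>|\Delta_k|$, it is a proper subspace of $\mathcal V_{k+1}$. Choose a basis $1,f_1,\dots,f_D$ of $\mathcal V_k$ and a function $f_0\in\mathcal V_{k+1}\setminus\mathcal V_k$.

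In each class $S_j$, choose values $u'_s\in[0,1]$ to maximize $\sum_{s\in S_j}f_0(u'_s)$ subject to
$$\sum_{s\in S_j}f_l(u'_s)=\sum_{s\in S_j}f_l(u_s),\qquad l=1,\dots,D .$$
The feasible set is compact and nonempty. At the maximizer, the gradients of these $D+1$ sums with respect to the coordinates in $(0,1)$ are linearly dependent. Otherwise the implicit function theorem would let us increase the objective.

Hence some nonconstant $f=g/h^{k+1}\in\mathcal V_{k+1}$ satisfies $f'(u'_s)=0$ whenever $0<u'_s<1$. The numerator $g'h-(k+1)gh'$ of $f'$ is a nonzero exponential sum with at most $|\Delta_{k+2}|$ terms. Counting the endpoints, $\mathbf u'$ takes at most $|\Delta_{k+2}|+1$ values in each class.

### C.2 Comparing the P-Values

Let $k\ge2$. The lists $p_s=p(u_s)$ and $p'_s=p(u'_s)$ have the same moments up to order $k$ in each class. So $p'$ is balanced, and the two lists have the same $\ell$, $Q$ and $R^{[k]}$.

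Take $k$ to be a sufficiently large constant multiple of $\log(1/\varepsilon)$. By Lemma 1(ii), $|R_{p',j}-R_{p,j}|\le\varepsilon^2$ wherever $Q_p\le C_1\log(1/\varepsilon)$. Then (S4) and (S8) give $\mathbb E_\mu[W_{p'}/W_p]\ge1-C\varepsilon$.

The two lists also have the same moments in the whole sample. Lemma 1(ii) and (iii), applied with $n=N$ and $t=\nu$, give $D_{p'}\le(1+\varepsilon^2)D_p$. By (S5), $\alpha(\psi,\mathbf u')\ge(1-C\varepsilon)\overline\alpha(\psi)$. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. ∎

## Appendix D. Proof of Theorem 3

In this appendix, constants may depend on $\gamma,\boldsymbol\delta,J,\tau$ and $\eta$, and $N$ is sufficiently large. We work with merged tables and shift the doses so that $0=\delta_1<\dots<\delta_L$. Any set of merged tables has the form $\{T\ge1\}$ for a count-based $T$. The Euclidean norm is denoted by $|\cdot|$.

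### D.1 Concentration of the Table

For a confounder $\mathbf u$, define $p(\cdot)$ from its balancing vector as in Appendix C. Let $m(\mathbf u)$ be the matrix with columns $n_j\bar p_j$. As in (S1), every entry of $p(v)$ is at least $\min_i\pi_i/\Gamma\ge\tau/\Gamma$, for all $v\in[0,1]$.

For a probability vector $q$ with entries at least $\tau/\Gamma$, and a count vector $t$ with total $n$,
$$\operatorname{Mult}(t;q)\le Cn^{-(L-1)/2}e^{-c|t-nq|^2/n}.$$
Indeed, Pinsker's inequality bounds the left side by $\operatorname{Mult}(t;t/n)e^{-|t-nq|^2/(2n)}$. If every $t_i\ge n\tau/(2\Gamma)$, Stirling's formula gives the factor $n^{-(L-1)/2}$. Otherwise the exponent has order $n$, and half of it supplies that factor.

We also have $D_*\ge cN^{-(L-1)/2}$. Lemmas 1(i) and 2 therefore give
$$P_{\mathbf u}(t)\le CN^{-d/2}e^{-c|t-m(\mathbf u)|^2/N}.$$
A table is determined by $d$ of its entries. Summing, we find a constant $A$ such that
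$$P_{\mathbf u}(\mathcal B_{\mathbf u})\ge1-\eta\ \text{ for all }\mathbf u,\qquad\mathcal B_{\mathbf u}=\{t:|t-m(\mathbf u)|\le A\sqrt N\}. \tag{S10}$$

### D.2 Proof of Part (i)

Let $v_l=(l-1)/(L-1)$ for $l=1,\dots,L$. Choose integers $K_l=N/L+O(1)$ with sum $N$. For a nonnegative integer $L\times J$ matrix $w$ with row sums $K_l$ and column sums $n_j$, let $\mathbf u(w)$ give the value $v_l$ to $w_{lj}$ subjects in class $j$.

All these confounders have the same balancing vector, because they use the same multiset of values. Thus
$$m(\mathbf u(w))=Xw,\qquad X=[\,p(v_1),\dots,p(v_L)\,].$$
The fixed matrix $(e^{\gamma\delta_iv_l})$ is invertible, by the bound on zeros in Appendix C. The matrix $X$ is obtained from it by multiplying rows and columns by factors bounded above and below. Hence $\|X^{-1}\|\le C$.

Let $g=\lceil3A\|X^{-1}\|\sqrt N\rceil$. For $l<L$ and $j<J$, take
$$w_{lj}=\lfloor K_ln_j/N\rfloor+gz_{lj},\qquad z_{lj}\in\{0,1,\dots,\lfloor c\sqrt N\rfloor\},$$
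and fill in the last row and column from the prescribed sums. For small $c$, all entries are nonnegative. This gives at least $c'N^{d/2}$ confounders whose sets $\mathcal B_{\mathbf u(w)}$ are disjoint.

Each of these sets has worst-case probability at least $1-\eta$. A single confounder gives probability greater than $\eta$ to fewer than $1/\eta$ of them. So if $|\mathcal U|<\eta c'N^{d/2}$, one of the sets has probability at most $\eta$ throughout $\mathcal U$. ∎

### D.3 Proof of Part (ii)

Since $L\ge3$, there is a unit vector $e$ orthogonal to both $\mathbf 1$ and $\boldsymbol\delta$. The columns of $X$ sum to one, so the entries of $X^{-1}e$ sum to zero.

Start from the matrix $(K_ln_j/N)$. For a small constant $a>0$, add $aNX^{-1}e$ to the first column and subtract it from the second. Round the entries with $l<L$ and $j<J$, and fill in the rest from the prescribed sums. This gives a confounder $\mathbf u^\circ$ of the type used in Section D.2. Let $V(\mathbf u)$ be the first column of $m(\mathbf u)$ minus $n_1\pi$. Then $V(\mathbf u^\circ)=aNe+O(1)$.

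Now let $\mathbf u$ be binary, with its own curve $p(\cdot)$. Both $\bar p_1$ and $\pi$ lie on the segment from $p(0)$ to $p(1)$, so $V(\mathbf u)$ is a multiple of $p(1)-p(0)$. Moreover,
$$\langle\boldsymbol\delta,p(1)-p(0)\rangle=\gamma\int_0^1\operatorname{Var}_{i\sim p(v)}(\delta_i)\,dv\ge c .$$
Thus $|\langle\boldsymbol\delta,V(\mathbf u)\rangle|\ge c|V(\mathbf u)|$. Since $\langle\boldsymbol\delta,e\rangle=0$, it follows that $|V(\mathbf u)-V(\mathbf u^\circ)|\ge cN$. So $\mathcal B_{\mathbf u^\circ}$ is disjoint from $\mathcal B_{\mathbf u}$ for every binary $\mathbf u$, and (S10) proves the claim. ∎

### D.4 Proof of Part (iii)

*Step 1. Exponentially many tests.* Fix $j$. Since $\nu_1\ge n_j$, some table $t^{j,0}$ with the observed margins has all of column $j$ in row 1. Its second row has an entry of at least $\tau N/J$ in some column $j'\ne j$.

Obtain $t^{j,k}$ from $t^{j,0}$ by adding $k$ to the cells $(2,j)$ and $(1,j')$, and subtracting $k$ from the cells $(1,j)$ and $(2,j')$. Let $1\le k\le k_0=\lfloor c_1N\rfloor$, where $c_1\le\min\{\tau/(2J),\ \tau^2/(2\Gamma^2)\}$ is chosen below.

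Every entry of every $m(\mathbf u)$ is at least $\tau^2N/\Gamma$, while the $(2,j)$ entry of $t^{j,k}$ is $k$. So these tables lie outside every $\mathcal B_{\mathbf u}$. For each subset $\mathcal A$ of the tables $t^{j,k}$, taken over all $j$ and $1\le k\le k_0$, consider the rejection region $\mathcal B_{\mathbf u^\circ}\cup\mathcal A$. Its probability is at least $1-\eta$ at $\mathbf u^\circ$ and at most $\eta$ at every binary vector. Every exact maximizer therefore has a coordinate in $(0,1)$.

*Step 2. Separated derivatives.* Fix any $\mathbf u$ and any $s\in S_j$. By (1),
$$\frac{\partial P_{\mathbf u}(t)}{\partial u_s}=\gamma P_{\mathbf u}(t)\big\{\mathbb E(\delta_{Z_s}\mid\mathbf N=t)-\mathbb E\,\delta_{Z_s}\big\}. \tag{S11}$$
Exchanging the treatments of two subjects changes the probability of an assignment by a factor of at most $\Gamma$. Comparing subject $s$ with all subjects, and then with those in $S_j$, gives
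$$\mathbb P(Z_s=2)\ge\frac\tau\Gamma,\qquad\mathbb P(Z_s=2\mid\mathbf N=t^{j,k})\le\frac{\Gamma k}{n_j}\le\frac\tau{2\Gamma}.$$
Given $\mathbf N=t^{j,k}$, subject $s$ has treatment 1 or 2. So at $t=t^{j,k}$, the expression in braces in (S11) lies between $-\delta_L$ and $-\delta_2\tau/(2\Gamma)$.

An assignment with table $t=t^{j,k}$ admits $t_{1j}t_{2j'}$ exchanges that lead to the table $t^{j,k+1}$. Each assignment with the latter table arises from $(t_{2j}+1)(t_{1j'}+1)$ such exchanges. Hence, for $k<k_0$,
$$\frac{P_{\mathbf u}(t^{j,k+1})}{P_{\mathbf u}(t^{j,k})}\ge\frac{t_{1j}t_{2j'}}{\Gamma(t_{2j}+1)(t_{1j'}+1)}\ge\frac{\tau^2}{4J\Gamma c_1}.$$
Choose $c_1$ small enough that the absolute value of (S11) at least doubles from $t^{j,k}$ to $t^{j,k+1}$. The $2^{k_0}$ subset sums of these $k_0$ derivatives are then distinct.

*Step 3. Counting.* Choose $\mathcal A$ uniformly at random. Fix a non-binary $\mathbf u$ and a coordinate $s\in S_j$ with $0<u_s<1$. If $\mathbf u$ is a maximizer, the derivative of $P_{\mathbf u}(\mathcal B_{\mathbf u^\circ}\cup\mathcal A)$ with respect to $u_s$ vanishes.

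Condition on the part of $\mathcal A$ outside $\{t^{j,1},\dots,t^{j,k_0}\}$. By Step 2, at most one of the $2^{k_0}$ remaining choices makes the derivative vanish. So each $\mathbf u$ is a maximizer for at most a fraction $2^{-k_0}$ of the regions, and at least $2^{k_0}$ candidates are needed. ∎

## Appendix E. Proofs for Efficient Computation

### E.1 Proof of Theorem 4

Let $\eta=\varepsilon/C_2$, where $C_2$ is a sufficiently large multiple of the constant $C_0$ in Proposition 1.

*Step 1. A preliminary set.* Moving every $u_s$ by at most $a$ changes each $P_{\mathbf u}(t)$ by a factor of at most $\Gamma^{2Na}$. Take a grid in $[0,1]$ with mesh a small constant multiple of $\eta/N$. By Theorem 2, the grid vectors with at most $C\log^{L-1}(1/\eta)$ values per class form an $\eta$-candidate set $\mathcal U_1$. Up to permutations within classes, such a vector is specified by its values and their multiplicities. So $|\mathcal U_1|$ is polynomial in $N$.

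Compute rational approximations to $P_{\mathbf u}(t)$, for all $\mathbf u\in\mathcal U_1$ and all tables $t$, with relative error at most $\eta$. These probabilities are at least $e^{-CN}$, so polynomially many bits suffice. Let $\widetilde\alpha$ denote $\alpha$ computed from the approximations.

*Step 2. Thinning.* Start with $\mathcal U=\emptyset$. Search for $\mathbf u\in\mathcal U_1$ and $\psi\ge0$ such that
$$\widetilde\alpha(\psi,\mathbf u)\ge1,\qquad\widetilde\alpha(\psi,\mathbf v)\le1-\varepsilon/2\quad\text{for all }\mathbf v\in\mathcal U .$$
For each $\mathbf u$, this is a linear program of polynomial size. If a solution exists, add to $\mathcal U$ a maximizer $\mathbf u^*$ of $\widetilde\alpha(\psi,\cdot)$ over $\mathcal U_1$, and repeat.

Each pair $(\psi,\mathbf u^*)$ found in this way is $3\eta$-optimal. Every previously selected $\mathbf v$ satisfies
$$\alpha(\psi,\mathbf v)\le(1-\varepsilon/2)\frac{1+\eta}{1-\eta}\,\overline\alpha(\psi)<(1-3C_0\eta)\,\overline\alpha(\psi).$$
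The pairs found therefore lie in different groups of Proposition 1, applied with $3\eta$. This bounds the number of rounds, and hence $|\mathcal U|$, as required.

At termination, $\max_{\mathcal U}\widetilde\alpha(\psi,\cdot)\ge(1-\varepsilon/2)\max_{\mathcal U_1}\widetilde\alpha(\psi,\cdot)$ for all $\psi\ge0$. Thus
$$\max_{\mathcal U}\alpha(\psi,\cdot)\ge(1-\varepsilon/2)(1-3\eta)\,\overline\alpha(\psi)\ge(1-\varepsilon)\,\overline\alpha(\psi).\qquad∎$$

### E.2 Proof of Theorem 5

Here $\Gamma=e^\gamma$. Each vector $(e^{\gamma\delta_iu})_i$ is a convex combination of its values at $u=0$ and $u=1$. As in Lemma 2, it suffices to consider binary $\mathbf u$; this is the reduction of Chiu and Kang.

Let $f_{n,t}(a)$ be the coefficient of $y^t$ in $(1+\Gamma y)^a(1+y)^{n-a}$. Let $t_j$ count the subjects in $S_j$ whose treatment has $\delta_i=1$, and let $\overline N=\sum_jt_j$. After merging,
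$$\alpha(\psi,\mathbf u)=\frac{\sum_t\psi(t)\prod_jf_{n_j,t_j}(\overline u_j)}{f_{N,\overline N}\big(\sum_j\overline u_j\big)}. \tag{S12}$$

**Claim.** *For $f=f_{n,t}$, $0\le t\le n$ and $1\le a\le n-1$,*
$$1-\frac{\cosh\gamma-1}n\le\frac{f(a-1)f(a+1)}{f(a)^2}\le1 .$$

For the upper bound, let $h_t$ be the coefficients of $(1+\Gamma y)^{a-1}(1+y)^{n-a-1}$. Direct expansion gives
$$f(a)^2-f(a-1)f(a+1)=(\Gamma-1)^2(h_{t-1}^2-h_th_{t-2}),$$
which is nonnegative by Newton's inequalities.

For the lower bound, mark $a-1$ of $n$ subjects. Draw a $t$-subset with probability proportional to $\Gamma$ raised to the number of marked subjects it contains. For each unmarked subject, let $Y_s=\Gamma$ if it is drawn and $Y_s=1$ otherwise. These $n-a+1$ variables are exchangeable, so $\operatorname{Cov}(Y_1,Y_2)\ge-\operatorname{Var}(Y_1)/(n-a)$. Any variable with values in $\{1,\Gamma\}$ satisfies $\operatorname{Var}(Y)/(\mathbb EY)^2\le(\Gamma-1)^2/(4\Gamma)$. Therefore
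$$\frac{f(a-1)f(a+1)}{f(a)^2}=\frac{\mathbb E\,Y_1Y_2}{(\mathbb E\,Y_1)^2}\ge1-\frac{(\Gamma-1)^2}{4\Gamma(n-a)}.$$
Marking $a+1$ subjects instead, and using the values $1/\Gamma$ and $1$ for the marked subjects, gives the same bound with $a$ in place of $n-a$. The claim follows from $\max(a,n-a)\ge n/2$ and $(\Gamma-1)^2/(2\Gamma)=\cosh\gamma-1$.

Now assume $\psi\not\equiv0$, and take a class with $g_j\ge2$. Put $\sigma_j=-\log\{1-(\cosh\gamma-1)/n_j\}$, and regard (S12) as a function $\alpha(a)$ of $a=\overline u_j$. By the claim and the Cauchy–Schwarz inequality, the logarithm of the numerator has second differences at least $-\sigma_j$. By the claim, the denominator is log-concave. Hence $\log\alpha(a)+\sigma_ja^2/2$ is convex on the integers.

If $a$ lies between consecutive grid points $a_0$ and $a_1$, convexity gives
$$\log\alpha(a)\le\max\{\log\alpha(a_0),\log\alpha(a_1)\}+\tfrac12\sigma_j(a-a_0)(a_1-a),$$
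and $(a-a_0)(a_1-a)\le\lfloor g_j^2/4\rfloor$. Moving the coordinates of a worst-case $\overline{\mathbf u}$ to the grid one at a time proves the theorem. ∎
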